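\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Gate}{\mathit{Gate}}

\begin{document}

\title{The limits of platform-independent error bounds:\\ the fix-point square root function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Shilov et al.\ verify a square root routine on all fix-point platforms at once, by adjusting machine runs to runs in precise arithmetic. We study how sharp such verification can be, in the same arithmetic (exact sums, products and quotients rounded to nearest) and in the absence of overflow. The \emph{accuracy} of a routine on $[1,4]$ is the least $c$ such that its error is at most $c$ units in the last place on every platform. We prove that a real number is the accuracy of a square root routine if and only if it is at least $1/2$ and left computably enumerable. Every such number, computable or not, is obtained by adding to the correctly rounded root a loop-free, branch-free expression of bounded length, which divides only by constants and is identically zero in precise arithmetic. For such expressions with one input and unrestricted length, no algorithm can distinguish those that never err from those that almost attain the first-order bound given by adjustment. Both results also hold for the platforms of any fixed radix.
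\end{abstract}

\section{Introduction}

\subsection{Motivation}
Speaking of solvers that need the word length to be fixed, the authors of \cite{Niemetz} write:
\begin{quote}
\emph{This is a serious limitation when one wants to prove properties that are bit-width independent.}
\end{quote}
Shilov, Anureev, Berdyshev, Kondratev and Promsky \cite{Shilov} prove a property of this kind for Newton's method for the square root. They assume a few properties of a fix-point type with step $\delta$ and use \emph{adjustment}: the machine run is compared with the precise run, and the rounding errors are added up. Their bound grows by $\delta$ with every iteration. They also observe that the standards offer no procedure for checking that an implementation is correctly rounded.

For Newton's loop itself the bound is easy to improve, since one step turns an error $\varepsilon$ of the approximation $X>0$ into an error of at most $\varepsilon^2/(2X)+\delta$. Our question concerns the method. When adjustment shows that the error is at most $c\delta$ on all platforms, what can the best constant $c$ be, and can it be found?

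It is natural to expect a simple answer for straight-line programs that evaluate a polynomial. They have no loops, no tests and no small divisors. Every variable stays within $O(\delta)$ of its precise value, so rounding affects only its last few digits. The two results of this paper show that the expectation fails.
\begin{itemize}
\item By adding such an evaluation of the \emph{zero} polynomial to the correctly rounded root, we can make the best constant equal to any left computably enumerable real $\alpha\geq 1/2$. No square root routine has any other finite best constant (Theorem~\ref{spectrum}). Thus one routine has worst-case error exactly $\pi$ units in the last place. The worst-case error of another encodes the halting problem.
\item No algorithm can tell one-input programs that have no error at all from those whose error reaches $99\%$ of the first-order adjustment bound (Theorem~\ref{gap}).
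\end{itemize}

\subsection{Literature survey}
Certified upper bounds for rounding errors of loop-free programs can be computed or checked automatically \cite{Magron,FloVer}. Sharp constants that do not depend on the precision are known for individual algorithms, for example $\sqrt5$ for floating-point complex multiplication \cite{BPZ}. Paper \cite{Niemetz} handles formulas of symbolic bit-width by translating them into an undecidable logic.

The closest earlier result is due to Ibarra and Leininger \cite{IL}. For straight-line programs over the integers with multiplication and integer division, equivalence is decidable for one input and undecidable for two. A platform and an input value are also two integers. But an integer program can recover a remainder exactly and go on to multiply it. In fix-point terms this magnifies a rounding error by $1/\delta$, which our programs cannot do.

Unbounded magnification is also available in generalised polynomials, whose equality problem was shown undecidable by Adamczewski and Konieczny \cite{AK}. The same is true of the nested sines by which Richardson \cite{Richardson} and Laczkovich \cite{Laczkovich} pack several unknowns into one real variable. The undecidability result of \cite{LOPS} for rounded linear systems relies on an unbounded loop. These works concern decision problems. We know of no earlier description of the numbers that occur as error constants.

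We borrow three things. The form of Theorem~\ref{spectrum} follows the characterisation of entropies of multidimensional shifts of finite type by Hochman and Meyerovitch \cite{HM}. Writing unknowns as widely spaced digits of one number, so that its square displays their products, is a classical device (see \cite{Jones}). Finally we use the Davis--Putnam--Robinson--Matiyasevich (DPRM) theorem \cite{Matiyasevich}: \emph{every computably enumerable (c.e.) subset of $\Z^n$ is a projection of the set of integer zeros of an integer polynomial.} Consequently the Diophantine equations without integer solutions do not form a c.e.\ set. Also, a single polynomial defines all c.e.\ subsets of $\Z^3$ as one of its arguments varies.

\subsection{Paper structure}
Section~\ref{what} fixes the model and states the results. Section~\ref{tests} shows how failures of the distributive law test fractional parts with high precision. Section~\ref{encode} uses these tests to check Diophantine equations on the digits of a single input. Sections~\ref{adjust} and~\ref{prescribed} prove the two theorems, and Section~\ref{concl} concludes.

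\section{What is the accuracy of a square root function?}\label{what}

\subsection{Fix-point platforms}
A \emph{platform} is given by an integer $M\geq3$. Its values are the multiples of $\delta=1/M$. Addition, subtraction and comparisons are exact. The operations $\otimes$ and $\oslash$ return a value within $\delta/2$ of the precise product or quotient.

These are the assumptions of \cite[Section 5.1]{Shilov}, with two conventions.
\begin{itemize}
\item In \cite{Shilov} the rounding error is strictly less than $\delta/2$, which is impossible for $\delta\oslash2$. We allow equality, and a run may resolve each tie in either way.
\item The range is assumed wide enough to exclude overflow. In each straight-line program below, all values are bounded by a constant that depends on the program and not on $M$.
\end{itemize}
Multiplication by an integer is exact, and we write it without $\otimes$. Since $0$ is a value, a number $x\geq0$ is always rounded into $[0,2x]$. We write $\|x\|$ for the distance from $x$ to $\Z$.

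Throughout, $\F$ is either the family of all platforms (the \emph{general case}), or the family of platforms with $M=\beta^w$ for a fixed integer $\beta\geq2$ (the \emph{radix case}).

\subsection{Routines and their accuracy}
A \emph{routine} is a terminating program over these operations that maps each value $Y\in[1,4]$ to a value $X$. It may use loops, and also constants and tables computable from $M$. Its \emph{accuracy} on $\F$ is the least $c$ for which
\begin{equation}\label{spec}
[\,1\leq Y\leq4\,]\quad \mathit{routine}\quad[\,|X-\sqrt Y|\leq c\,\delta\,]
\end{equation}
holds for all runs on all platforms of $\F$.

A routine is \emph{correctly rounded} if it always returns the value nearest to $\sqrt Y$. This value is unique, because the even number $4M^2Y$ is not an odd square. Such routines exist: for a value $X\geq0$ we have $\sqrt Y>X+\delta/2$ if and only if $(2Y)\oslash(2X+\delta)>X$. So a Newton approximation can be corrected by steps of size $\delta$. This is a variant of the well-known Tuckerman test.

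\subsection{Polynomial programs and adjustment}
A \emph{polynomial program} is a sequence of assignments that starts from the inputs and integer constants. It uses $+$, $-$, $\otimes$, and $\oslash$ by positive integer constants. In precise arithmetic each variable $U$ is a polynomial $f_U$ in the inputs, its \emph{precise value}.

Put $b_U=0$ for inputs and constants, and
\[
b_{U\pm V}=b_U+b_V,\qquad b_{U\otimes V}=|f_V|\,b_U+|f_U|\,b_V+\tfrac12,\qquad b_{U\oslash q}=\frac{b_U}{q}+\tfrac12 .
\]
Induction gives $|U-f_U|\leq b_U\delta+O(\delta^2)$ for bounded inputs. This is the bookkeeping that \cite[Section 6]{Shilov} carries out for Newton's loop. For a program $P$ with input $Y\in[1,4]$, the \emph{adjustment bound} $A(P)$ is the maximum over $[1,4]$ of $b$ at the output.

\subsection{The assertions to be proved}
A real number is \emph{left-c.e.}\ if the rationals below it form a c.e.\ set.

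\begin{theorem}\label{spectrum}
A real number $\alpha$ is the accuracy on $\F$ of some routine if and only if $\alpha\geq1/2$ and $\alpha$ is left-c.e.

Moreover, for each such $\alpha$ there is a polynomial program $P(X,Y)$ with precise value $0$ such that any correctly rounded routine, followed by $X:=X+P(X,Y)$, has accuracy $\alpha$ on $\F$. The number of instructions of $P$ is bounded by an absolute constant; its integer constants depend on $\alpha$ and $\F$.
\end{theorem}

\begin{theorem}\label{gap}
From a Diophantine equation, an integer $C\geq1$ and a rational $\varepsilon\in(0,1)$ one can compute a polynomial program $P(Y)$ with precise value $0$ and $A(P)\leq C+\varepsilon$ that behaves as follows.
\begin{enumerate}
\item If the equation has no integer solution, then $P$ returns $0$ in every run, for every $Y\in[1,4]$, on every platform of $\F$.
\item If it has one, then on infinitely many platforms of $\F$ there are at least $M^{1-\varepsilon}$ inputs in $[1,4]$ for which every run returns $C\delta$.
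\end{enumerate}
\end{theorem}

\section{Testing fractional parts by rounding errors}\label{tests}

\subsection{Specification}
Fix integers $R>g_0\geq1$. For an input $Y\in[1,4]$ put
\[
K=4R,\qquad t=Y-1,\qquad z=1/t,\qquad n=Mt^K .
\]
The numbers $z$ and $n$ occur only in the analysis, and $z$ only when $t>0$. A \emph{test} is a pair $(nf(z),g)$, where $f\in\Z[z,z^{-1}]$ has no exponent above $R$, and $g$ is an integer with $1\leq g\leq g_0$.

\begin{lemma}\label{compile}
From tests $(nf_j(z),g_j)$, $j=1,\dots,r$, one can compute a constant $c$ and, for every rational $t_0>0$, a polynomial program $B(Y)$ with precise value $0$ and the following properties. In every run on every platform $B\in\{0,\delta\}$, and:
\begin{enumerate}
\item[(a)] if $B=\delta$, then $0<t\leq t_0$, $\delta\leq t^R$, $|n-1|\leq ct^{g_0}$, and $\|nf_j(z)\|\leq ct^{g_j}$ for all $j$;
\item[(b)] if $t>0$ is below a threshold depending only on the program, $|n-1|\leq t^{g_0}/6$, and $\|nf_j(z)\|\leq t^{g_j}/6$ for all $j$, then $B=\delta$.
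\end{enumerate}
\end{lemma}

\subsection{Algorithm}
\paragraph{Powers.}
Let $W_1=t$ and $W_{i+1}=W_i\otimes t$. For $t\leq1/4$, induction gives
\begin{equation}\label{powers}
|W_i-t^i|\leq 2\delta/3,\qquad 0\leq W_i\leq(2t)^i .
\end{equation}

\paragraph{Flags.}
Let $\phi=\sum_i\phi_iz^i\in\Z[z,z^{-1}]$ have highest exponent $h\in[0,R]$ and $\phi_h>0$. Let $1\leq g\leq g_0$. Compute
\[
U=\sum_i\phi_iW_{2R-i},\qquad V=W_{2R}\oslash2,\qquad G=W_{2R+h+g},
\]
\[
F(\phi,g)=U\otimes(V+G)-U\otimes(V-G)-U\otimes(2G).
\]
The precise value of this \emph{flag} is $0$. Its machine value is a signed sum of three rounding errors, so it always lies in $\{-\delta,0,\delta\}$.

Put $F_0=F(1,g_0)$ and $F_j=F(\pm(2f_j+1),g_j)$, with the sign that makes the leading coefficient positive. Here $h\geq0$ because the constant term is odd.

\paragraph{Gates.}
Let $H=1\oslash2$, so that $|H-1/2|\leq\delta/2\leq1/6$. For a value $x$, let $\Gate(x)$ be the assignment
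\[
B:=B\otimes(H+2x+B).
\]
A gate preserves both the machine value $B=0$ and the precise value $0$, whatever $x$ is.

Suppose that $B=\delta$ and the gate is \emph{in range}, meaning $|2x+\delta|\leq3/4$. Then the second factor lies in $(1/2,3/2)$ if $x\geq0$, and in $(-1/2,1/2)$ if $x<0$. So $B$ remains $\delta$ (the gate is \emph{passed}) if $x\geq0$, and becomes $0$ otherwise. In the same way $\Gate(0)$ turns $B=-\delta$ into $0$.

\paragraph{The program.}
We may decrease $t_0$, and we assume $t_0\leq1/4$. Take an integer $Q_0\geq64/t_0$. The program is
\begin{gather*}
B:=F_0;\quad \Gate(0);\quad \Gate(1\oslash Q_0-t\oslash32-B);\quad \Gate(B-W_K);\\
\Gate(F_1-B);\quad\dots;\quad \Gate(F_r-B).
\end{gather*}

\subsection{Pen-and-paper verification}
After the first gate, $B=\delta$ if $F_0=\delta$, and $B=0$ otherwise.

The second gate is in range, because $0\leq1\oslash Q_0\leq2/Q_0$, $0\leq t\oslash32\leq3/16$ and $\delta\leq1/3$. If it is passed, then $t\oslash32+\delta\leq2/Q_0$. Hence $\delta\leq t_0/32$ and $t\leq t_0$, and by (\ref{powers}) all later gates are in range.

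Thus the output lies in $\{0,\delta\}$. It equals $\delta$ exactly when
\begin{equation}\label{pass}
t\oslash32+\delta\leq1\oslash Q_0,\qquad W_K\leq\delta,\qquad F_0=\dots=F_r=\delta .
\end{equation}

Now consider a flag $F=F(\phi,g)$ under the conditions
\begin{equation}\label{regime}
0<t\leq1/4,\qquad n\leq2,\qquad\delta\leq t^R .
\end{equation}
The implied constants below are computable from $R$ and the tests, and do not depend on $t_0$. By (\ref{powers}), the values $U$, $V$, $G$ are within $O(\delta)$ of $t^{2R}\phi(z)$, $t^{2R}/2$, $t^{2R+h+g}$ respectively. Each of these three numbers is $O(t^R)$. Therefore
\[
p:=MUV=\tfrac12n\phi(z)+O(t^R),\qquad q:=MUG=n\phi_ht^g+O(t^{g+1}).
\]
We have $MF=[p+q]-[p-q]-[2q]$, where each bracket denotes a nearest integer. For small $t$ we have $|q|<1/4$, so $[2q]=0$.

\paragraph{Proof of (a).}
Assume (\ref{pass}). Since $F_0\neq0$, we have $W_{2R}\neq0$. Hence $t>0$ and $\delta\leq(2t)^{2R}\leq t^R$. Also $W_K\leq\delta$ gives $n\leq5/3$. So (\ref{regime}) holds.

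If $t_0$ is small enough, then $[p+q]\neq[p-q]$ for every flag. So a point of $\Z+1/2$ lies within $|q|$ of $p$, and $n\phi(z)$ is within $O(t^g)$ of an odd integer. For $F_0$ this integer must be $1$, which gives $n=1+O(t^{g_0})$. For $F_j$ it then follows that $2nf_j(z)$ is within $O(t^{g_j})$ of an even integer.

\paragraph{Proof of (b).}
Here $5/6\leq n\leq7/6$ and $\delta=t^K/n$. For small $t$ this gives (\ref{regime}) and the first condition in (\ref{pass}). The second condition holds because $MW_K\leq7/6+2/3<2$.

For every flag, $n\phi(z)$ is within $t^g/2$ of an odd integer. So for small $t$ the number $p$ is within $t^g/3$ of a point of $\Z+1/2$, while $t^g/2\leq q<1/4$. Hence $MF=1$. This proves Lemma~\ref{compile}.\qed

\section{Diophantine equations in a single input}\label{encode}

\subsection{Specification}
A \emph{system} has integer unknowns $\xi_1,\dots,\xi_k$, where $k\geq2$, and an integer parameter $N$. It consists of the condition $\xi_k=1$ and finitely many equations
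\[
(\text{a quadratic form in $\xi$ with integer coefficients})=c'+c''N,\qquad c',c''\in\Z .
\]
Every Diophantine equation can be brought to this form with all $c''=0$. One names its intermediate results by new unknowns and homogenises with $\xi_k$.

\begin{lemma}\label{main}
From a system and a rational $\varepsilon\in(0,1)$ one can compute a polynomial program with input $Y$ and outputs $B$ and $S$. The output $B$ has precise value $0$ and machine value $0$ or $\delta$, and the following hold.
\begin{enumerate}
\item[(a)] If $B=\delta$ in a run on a platform of $\F$, then the system has a solution $\xi$ for some $N\geq20$ such that
\begin{equation}\label{link}
\delta\leq Y-1\leq2/N,\qquad\|MS^2-\xi_1/N\|\leq1/N .
\end{equation}
\item[(b)] Suppose that solutions $\xi(N)$ with entries $O(N)$ are given for all large $N$. Then for infinitely many $N$ there is a platform of $\F$ with $M\geq N^4$, and a block of at least $M^{1-\varepsilon}$ consecutive inputs, on which every run satisfies $B=\delta$ and (\ref{link}) with $\xi=\xi(N)$. On these blocks $N(Y-1)\to1$ uniformly.
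\end{enumerate}
The number of instructions is bounded in terms of $k$, the number of equations and $\varepsilon$.
\end{lemma}

The idea is that $z$ will be close to an integer $N$, and the unknowns will be base-$N$ digits of a multiple of $\log(z/N)$. The program cannot extract or multiply these digits. However, their products already occur in the second-order term of $Mt^{K-l}$, and comparing two consecutive values of $l$ isolates that term.

\subsection{Algorithm}
\paragraph{Positions.}
Put
\[
d=2^{k+3}+1,\qquad p_a=d+2^{a+2}\quad(1\leq a\leq k+1).
\]
Then $d\geq33$, $p_1=d+8$, $2p_k=3d-1$ and $p_{k+1}=2d-1$. The sums $p_a+p_b$ with $a\leq b\leq k$ are distinct and differ by multiples of $8$. They form a set $I\subseteq[2d+16,3d-1]$. For an integer vector $\xi$ write
\begin{equation}\label{digits}
\zeta_1=\sum_{a=1}^k\xi_aN^{-p_a},\qquad\zeta_1^2=\sum_{i\in I}s_iN^{-i},
\end{equation}
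where $s_{2p_a}=\xi_a^2$ and $s_{p_a+p_b}=2\xi_a\xi_b$ for $a<b$. After doubling it and renaming the constants, each equation of the system reads
\begin{equation}\label{equation}
\sum_{i\in I}\gamma_is_i=c'+c''N,\qquad\gamma_i,c',c''\in\Z .
\end{equation}

\paragraph{Levels.}
Take the least $R\geq3d+5$ such that $K=4R$ satisfies $\varepsilon K>3d+6$. Put $m_l=l$ in the general case and $m_l=l-K$ in the radix case. Define
\[
J_0=\prod_{l=1}^{3d}m_l,\qquad J=m_{p_1-1}J_0^2,\qquad\lambda_l=nz^l,\qquad\Lambda_l=\frac{J}{m_l}\,\lambda_l .
\]
We use $\Lambda_l$ only for $1\leq l\leq3d$, where $J/m_l$ is a nonzero integer.

\paragraph{Tests.}
We apply Lemma~\ref{compile} to the following data.
\begin{description}
\item[T0.] In the general case take $g_0=3d+4$ and the test $(\lambda_1,\ d+5)$. In the radix case take $g_0=d+6$.
\item[T1.] The tests $(\Lambda_{p_a},\ p_{a+1}-p_a-2)$ for $1\leq a\leq k$.
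\item[T2.] The test $(\Lambda_{p_k-3}-\lambda_{-3},\ 4)$.
\item[T3.] For each equation (\ref{equation}), the tests $(\Phi,6)$ and $(\Psi,7)$, where
\[
\Phi=2J\sum_{i\in I}\gamma_i\Lambda_{i-5},\qquad
\Psi=2J\sum_{i\in I}\gamma_i\Lambda_{i-6}+c'\lambda_{-6}+c''\lambda_{-5}.
\]
\end{description}
The threshold $t_0$ is chosen in Subsection~\ref{sound}.

In the radix case we also put $Q=\beta^K-1$ and $E=1-Q\,(1\oslash Q)$, and append $\Gate(E-B)$ and $\Gate(B-E)$. The integer $ME$ is congruent to $M$ modulo $Q$, and $|ME|\leq Q/2$. So for small $t_0$ these gates are in range whenever $B=\delta$. They are both passed exactly when $M\equiv1\pmod Q$. For $M=\beta^w$ this means that $K$ divides $w$.

Finally, $p_1-1$ is even, and we put $S=J_0W_{(K-p_1+1)/2}$. The index is at least $R$. So under (\ref{regime}), estimate (\ref{powers}) gives
\begin{equation}\label{Sval}
MS^2=\Lambda_{p_1-1}+O(t^R).
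\end{equation}
The program uses $O(R)$ instructions per test, which proves the claim about its length.

\paragraph{The basic expansion.}
In the rest of this section $\equiv$ denotes congruence modulo $1$. Suppose that $N$ is a large integer and $\zeta$ is a real number with
\begin{equation}\label{form}
\zeta=O(N^{-d-6}),\qquad\lambda_l=N^l\exp(m_l\zeta/J)\bigl(1+O(N^{-3d-4})\bigr)
\end{equation}
for $-6\leq l\leq3d$. Expand the exponential and drop the integer $(J/m_l)N^l$. This gives
\begin{align}
\Lambda_l&\equiv N^l\zeta+\frac{m_l}{2J}N^l\zeta^2+O(N^{l-3d-4})&&(1\leq l\leq3d),\label{second}\\
\Lambda_l&\equiv N^l\zeta+O(N^{l-2d-12})&&(1\leq l\leq3d),\label{first}\\
\lambda_l&=N^l+O(N^{-10})&&(-6\leq l\leq-3).\label{neg}
\end{align}

\subsection{Soundness}\label{sound}
We prove (a). Let $B=\delta$, so that Lemma~\ref{compile}(a) applies. The implied constants in this subsection are computable and independent of $t_0$, and $N$ will be close to $z\geq1/t_0$. We choose $t_0$ so small that $N\geq20$ and all the finitely many steps that need a large $N$ are valid.

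\paragraph{The base.}
In the general case, T0 gives $n=1+O(t^{3d+4})$ and $z=N+O(t^{d+5})$ for an integer $N$. With $\zeta=J\log(z/N)$ we obtain (\ref{form}).

In the radix case, $N=M^{1/K}$ is an integer. Define $\zeta$ in the same way. Then $\lambda_l=N^l\exp(m_l\zeta/J)$ exactly. In particular $\exp(-K\zeta/J)=n=1+O(t^{d+6})$, and (\ref{form}) holds again.

In both cases $\delta\leq t\leq2/N$.

\paragraph{The digits.}
By T1 and (\ref{first}), and since $p_{a+1}<2d$, there are integers $Z_a$ with
\[
\zeta=Z_aN^{-p_a}+O(N^{2-p_{a+1}})\qquad(1\leq a\leq k).
\]
Also $\zeta=O(N^{2-p_1})$. Put $\xi_1=Z_1$, and $\xi_a=Z_a-N^{p_a-p_{a-1}}Z_{a-1}$ for $a>1$. Subtracting consecutive estimates gives $\xi_a=O(N^2)$. In the notation (\ref{digits}) we have $\zeta_1=Z_kN^{-p_k}$, and so
\begin{equation}\label{square}
s_i=O(N^4),\qquad\zeta=\zeta_1+O(N^{3-2d}),\qquad\zeta^2=\zeta_1^2+O(N^{-3d-3}).
\end{equation}
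By (\ref{first}), $\Lambda_{p_1-1}\equiv\xi_1/N+O(N^{-7})$. Together with (\ref{Sval}) this proves (\ref{link}).

\paragraph{The equations.}
We use the following fact twice. If an integer $\Delta$ satisfies $\Delta=O(N^{j-1})$ and $\|\Delta N^{-j}\|=O(N^{-j-1})$, then $\Delta=0$ for large $N$. Indeed $|\Delta N^{-j}|<1/2$, so $\Delta=O(1/N)$.

By (\ref{first}), (\ref{neg}) and (\ref{square}),
\[
\Lambda_{p_k-3}-\lambda_{-3}\equiv(\xi_k-1)N^{-3}+O(N^{-10}).
\]
Thus T2 forces $\xi_k=1$.

Now let $i\in I$. Since $m_{i-5}-m_{i-6}=1$, expansion (\ref{second}) gives
\[
2J(\Lambda_{i-5}-N\Lambda_{i-6})\equiv N^{i-5}\zeta^2+O(N^{-10})\equiv s_iN^{-5}+O(N^{-9}).
\]
For the last step use (\ref{square}): the terms $s_{i'}N^{i-5-i'}$ are integers for $i'<i$, and are $O(N^{4-13})$ for $i'>i$. With (\ref{neg}) we get
\[
\Phi-N\Psi\equiv\Delta N^{-5}+O(N^{-9}),\qquad\Delta=\sum_{i\in I}\gamma_is_i-c'-c''N=O(N^4).
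\]
By T3, $\|\Phi-N\Psi\|=O(N^{-6})$. Hence $\Delta=0$, and $\xi$ solves the system.

\subsection{Completeness}
We prove (b). Implied constants may now depend on the given family of solutions. Let $N$ be large, and in the radix case let it be a power of $\beta$. For $\xi=\xi(N)$ we have $s_i=O(N^2)$ and $\zeta_1=O(N^{-d-7})$. Put
\[
\zeta=\zeta_1-\frac1{2J}\sum_{i\in I}m_{i-5}\,s_iN^{-i},\qquad z_*=N\exp(\zeta/J).
\]
Then $\zeta=\zeta_1+O(N^{-2d-14})$ and $\zeta^2=\zeta_1^2+O(N^{-3d-21})$.

Take $M=\lceil z_*^K\rceil$ in the general case and $M=N^K$ in the radix case. The block consists of the inputs with
\[
|tz_*-1|\leq N^{-3d-5}.
\]
For large $N$ we have $M\geq N^4$, and the block has at least $MN^{-3d-6}\geq M^{1-\varepsilon}$ elements. On it $Nt\to1$. Since $\lambda_l=Mt^{K-l}$, formula (\ref{form}) holds on the block, even with relative error $O(N^{-3d-5})$.

We check that $n=1+O(N^{-g_0-1})$, and that each quantity tested with exponent $g$ is within $O(N^{-g-1})$ of an integer.
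\begin{description}
\item[T0.] In the general case, $n=1+O(N^{-3d-5})$ and $\lambda_1=N+O(N^{-d-6})$. In the radix case, $n=1+O(N^{-d-7})$.
\item[T1.] By (\ref{first}), $\Lambda_{p_a}\equiv N^{p_a}\zeta_1+O(N^{p_a-2d-12})\equiv O(N^{1+p_a-p_{a+1}})$.
\item[T2.] Since $\xi_k=1$, formulas (\ref{first}) and (\ref{neg}) give $\Lambda_{p_k-3}-\lambda_{-3}\equiv O(N^{-10})$.
\item[T3.] For $p_k\leq l\leq3d-6$ the number $N^l\zeta_1$ is an integer. Since $m_l-m_{i'-5}=l-i'+5$, expansion (\ref{second}) gives
\[
2J\Lambda_l\equiv\sum_{i'\in I}(l-i'+5)\,s_{i'}N^{l-i'}+O(N^{-10}).
\]
Let $l$ be $i-5$ or $i-6$, where $i\in I$. The terms with $i'<i$ are integers, and those with $i'>i$ are $O(N^{-11})$. Therefore
\[
2J\Lambda_{i-5}\equiv O(N^{-10}),\qquad2J\Lambda_{i-6}\equiv-s_iN^{-6}+O(N^{-10}).
\]
By (\ref{equation}) and (\ref{neg}), both $\|\Phi\|$ and $\|\Psi\|$ are $O(N^{-10})$.
\end{description}
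So Lemma~\ref{compile}(b) applies for large $N$. In the radix case the two extra gates are passed as well. Hence $B=\delta$ in every run. Finally, (\ref{Sval}) and (\ref{first}) give (\ref{link}). This proves Lemma~\ref{main}.\qed

\section{The adjustment bound\\ (when \emph{coarse} means \emph{optimal})}\label{adjust}

\paragraph{Proof of Theorem~\ref{gap}.}
Write the equation as a system that does not involve $N$, and take the output $B$ of Lemma~\ref{main}. If there is no solution, then $B=0$ in all runs on $\F$, by part (a). If there is a solution, part (b) applies to it, with $\xi(N)$ constant.

Append copies of $\Gate(0)$. They do not change the machine value of $B$. The two factors in $B\otimes(H+B)$ have precise values $0$ and $1/2$, so each copy replaces $b_B$ by $b_B/2+1/2$. An upper bound for the initial $b_B$ on $[1,4]$ is computable. So a computable number of copies gives $b_B\leq1+\varepsilon/C$ on $[1,4]$. Let $P$ return the sum $B+\dots+B$ of $C$ terms.\qed

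\begin{corollary}
Suppose that an algorithm, which need not always halt, assigns to polynomial programs $P(Y)$ rational constants $c$ such that the error of $P$ is at most $c\delta$ on all sufficiently fine platforms of $\F$. Then for all $C$ and $\varepsilon$ as in Theorem~\ref{gap} there is a program with $A(P)\leq C+\varepsilon$ that has no error on any platform of $\F$, and for which the algorithm gives no constant below $C$.
\end{corollary}

\begin{proof}
The algorithm gives no constant below $C$ for the program of a solvable equation. If it gave one for every unsolvable equation, the unsolvable equations would form a c.e.\ set.\qed
\end{proof}

Theorem~\ref{gap} also bears on the validation procedure whose absence is noted in \cite{Shilov}. It is undecidable whether a fixed correctly rounded routine, followed by $X:=X+P(Y)$, is still correctly rounded on all platforms of $\F$. Each single platform can be checked exhaustively. Hence no computable function of $P$ bounds the least $M$ for which the modified routine fails.

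\section{Square root routines of prescribed accuracy}\label{prescribed}
This section proves Theorem~\ref{spectrum}.

\subsection{Necessity}
A rational $c$ lies below the accuracy exactly when some run on some platform of $\F$ has $|X-\sqrt Y|>c\delta$. The runs can be enumerated and this inequality is decidable, so the accuracy is left-c.e.

For $Y=1+\delta$ we have $\|M\sqrt Y\|=\|\sqrt{M^2+M}\|\to1/2$ as $M\to\infty$. So the accuracy is at least $1/2$.

\subsection{Algorithm}
For $\alpha=1/2$ take $P=0$. Let $\alpha>1/2$ be left-c.e., and write
\[
\alpha=C+\theta,\qquad2\theta=h+\tfrac12+\sigma,
\]
where $C\geq1$ is an integer, $h\in\{-1,0\}$, and $\theta,\sigma\in(-1/2,1/2]$. Write the correctly rounded root as
\[
X=\sqrt Y+e\delta,\qquad|e|<1/2 .
\]
The program will add $C\delta$ to $X$ only when the digits of the input contain a certificate that $e<\theta$.

The number $\sigma$ is left-c.e. Hence the integer triples $(u,v,r)$ with
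\begin{equation}\label{triples}
0\leq r<v,\qquad-\frac12\leq\frac{u-1}{v},\qquad\frac{u+1}{v}<\sigma
\end{equation}
form a c.e.\ set. By the DPRM theorem this set is defined by a system that does not involve $N$. Add new unknowns $\xi_1,\nu,y_1,\dots,y_4$ and the equations
\[
\nu\xi_k=N,\qquad v\xi_1+r\xi_k-u\nu=0,\qquad4v\xi_k+y_1^2+y_2^2+y_3^2+y_4^2=N .
\]
Every solution of the resulting system satisfies (\ref{triples}) and
\begin{equation}\label{floor}
\xi_1=\lfloor uN/v\rfloor,\qquad N\geq4v .
\end{equation}
Apply Lemma~\ref{main} to this system with $\varepsilon=1/2$, obtaining $B$ and $S$. Continue with
\[
D:=(X+S)\otimes(X-S)+S\otimes S-Y;\qquad\Gate(hB-D);\qquad P:=CB .
\]
The precise value of $P$ is $0$. If we use one polynomial for all c.e.\ subsets of $\Z^3$, then the numbers of unknowns and equations do not depend on $\alpha$. So the length of $P$ is bounded by an absolute constant.

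\subsection{The error never exceeds $\alpha\delta$}
If $B=0$ before the last gate, then $P=0$. Suppose that $B=\delta$ there. By Lemma~\ref{main}(a), conditions (\ref{link}), (\ref{triples}) and (\ref{floor}) hold for some solution with $N\geq20$.

Put $\rho=M(S^2-S\otimes S)$, so that $|\rho|\leq1/2$. By (\ref{link}) and (\ref{floor}), $\rho$ is congruent modulo $1$ to a number within $2/N$ of $u/v$. Since $2/N<1/v$, that number lies in $(-1/2,1/2)$ by (\ref{triples}). Hence it equals $\rho$, and
\[
|\rho-u/v|\leq2/N .
\]

Put $\omega=M(X^2-Y)=e(X+\sqrt Y)$. By (\ref{link}) we have $2\leq X+\sqrt Y\leq2+3/N$. Hence
\[
|\omega-2e|\leq2/N .
\]

By the definition of $D$, the integer $MD$ is within $1/2$ of $\omega-\rho$. Therefore
\begin{equation}\label{compare}
\Bigl|MD-\Bigl(2e-\frac uv\Bigr)\Bigr|\leq\frac12+\frac4N .
\end{equation}
In particular $|MD|\leq2$. Since $\delta\leq1/10$, the last gate is in range, and it is passed exactly when $MD\leq h$. In that case (\ref{compare}) gives
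\[
2e\leq h+\frac12+\frac uv+\frac4N\leq h+\frac12+\frac{u+1}{v}<h+\frac12+\sigma=2\theta .
\]
So the error of the modified routine is $(C+e)\delta<\alpha\delta$ when $P=C\delta$. When $P=0$ it is $|e|\delta<\alpha\delta$.

\subsection{The constant $\alpha$ cannot be lowered}
Fix $e_*\in(-1/2,\theta)$. Choose integers $u$ and $v\geq1$ that satisfy the last two conditions in (\ref{triples}), with $u/v$ so close to $\sigma$ that
\begin{equation}\label{margin}
2e_*<h+\frac12+\frac uv .
\end{equation}
For every $N\geq4v$ the system has a solution with these $u,v$ and with entries $O(N)$. Indeed, take $\nu=N$, $\xi_1=\lfloor uN/v\rfloor$ and $r=uN-v\xi_1$. The four-square theorem gives $y_j=O(\sqrt N)$. The remaining unknowns can be taken bounded, since $r$ has only $v$ possible values.

Consider the blocks of Lemma~\ref{main}(b) for these solutions. Each has at least $N^2$ inputs. On them $B=\delta$ before the last gate, and (\ref{link}) holds. So (\ref{compare}) holds with the chosen $u$ and $v$.

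Within a block, replacing $Y$ by $Y+2\delta$ increases $M\sqrt Y$ by
\[
\frac{2}{\sqrt{Y+2\delta}+\sqrt Y}=1-\frac{1+o(1)}{2N}.
\]
Since $e\equiv-M\sqrt Y\pmod1$, the number $e$ moves round the circle $\mathbb{R}/\Z$ in steps of $(1+o(1))/(2N)$. For large $N$ it completes a turn inside the block. So we can choose one input in each block in such a way that $e\to e_*$.

For these inputs and large $N$, inequalities (\ref{compare}) and (\ref{margin}) give $MD<h+1$. The last gate is therefore passed in every run, and the error divided by $\delta$ tends to $C+e_*$. Letting $e_*$ tend to $\theta$ shows that the accuracy is $\alpha$. This proves Theorem~\ref{spectrum}.\qed

\medskip
The proof shows that the accuracy remains $\alpha$ if one fixes a rule for ties, or discards finitely many platforms.

\begin{corollary}
For each family $\F$ there is one routine of the form in Theorem~\ref{spectrum}, of accuracy $\alpha$ on $\F$, with the following property. For every sound proof system with a c.e.\ set of theorems there is an $\eta>0$ such that, for no rational $c<\alpha+\eta$, the system proves that (\ref{spec}) holds on all platforms of $\F$.
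\end{corollary}

\begin{proof}
Take $\alpha=\frac12+\sum_{i\in\mathcal H}4^{-i}$, where $\mathcal H$ is an undecidable c.e.\ set of positive integers. This number is left-c.e.\ and not computable \cite{Specker}. If the provable constants came arbitrarily close to $\alpha$, then $\alpha$ could be approximated effectively from both sides, and would be computable.\qed
\end{proof}

\section{Conclusion}\label{concl}
First we turned failures of the distributive law into tests on fractional parts. Then we used the tests to check Diophantine equations on the digits of one input. This showed that, on the class of polynomial programs, the adjustment bound is optimal among bounds found by an algorithm, in the sense of Theorem~\ref{gap}. Finally we compared the encoded digits with the rounding error of the square root, and obtained every accuracy that a routine can have.

The assumptions were these: the values are the multiples of $1/M$, sums are exact, products and quotients are rounded to nearest, and overflow does not occur. The results concern infinite families of platforms, since a single platform can be checked exhaustively. The programs were built for the purpose, and the theorems do not prevent a sharp analysis of a particular routine such as that of \cite{Shilov}.

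Two questions remain. One is how few instructions suffice for a non-computable accuracy. The other is which numbers occur when the supremum over platforms is replaced by the upper limit as $M\to\infty$. Every left-c.e.\ number $\alpha\geq1/2$ occurs, but we do not know whether corrections by polynomial programs give any others.

\end{document}
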